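# DP-Select: Sample-Optimal Private Hypothesis Selection in Nearly Linear Time, for Every Factor above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hypothesis selection under pure differential privacy. Given $n$ candidate distributions and samples from an unknown $p$, a learner must output, with probability $1-\beta$, a distribution within total variation distance $C\cdot\mathrm{OPT}+\sigma$ of $p$. Here $\mathrm{OPT}$ is the distance from $p$ to the best candidate. For every fixed $C>2$ we give an $\epsilon$-DP algorithm that uses the optimal number of samples,
$$O\Big(\frac{\log(n/\beta)}{\sigma^2}+\frac{\log(n/\beta)}{\sigma\epsilon}\Big),$$
and whose worst-case running time is nearly linear in $n$ and polylogarithmic in $1/\beta$. If the output must be one of the candidates, the same holds for every $C>3$. We also prove a lower bound showing that at $C=2$ no private learner attains this sample size, whatever its running time. Finally, the exact factors $2$ and $3$ are attainable in nearly linear time with $\sigma^{-O(1)}\log(n/\beta)/\epsilon$ samples. Our main tool is a private multiplicative weights scheme whose number of rounds does not grow with $n$.

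## 1 Introduction

Many learning procedures end by choosing among a finite list of models. The list may be a cover of a parametric family, or the outputs of several runs of an unreliable estimator. Hypothesis selection is the abstract form of this step. The list is often far longer than the sample, so the dependence of the running time on its length $n$ matters as much as the sample size.

Without privacy, the problem is now well understood. The minimum distance estimator has approximation factor $3$ with $O(\log(n/\beta)/\sigma^2)$ samples [1, 2]. This factor is optimal for *proper* learners, which must return a candidate. For *improper* learners, which may return any distribution, the optimal factor is $2$ [3, 4, 5]. Factor $3$ was obtained in nearly linear time in [6], and with logarithmic dependence on $1/\beta$ in [7]. Kale, Shaeiri and Talwar [8] recently obtained factor $2$ in nearly linear time with the optimal sample size.

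Much less is known when the samples are sensitive. Bun, Kamath, Steinke and Wu [9] and Aden-Ali, Ashtiani and Kamath [10] obtain factor $3$ under pure differential privacy with the optimal sample size. Their algorithms compare all pairs of candidates and take quadratic time. Aliakbarpour, Shi, Stevens and Wang [11] reach nearly linear time with factor $3$. However, they use on the order of $\log^3(n/\beta)/(\beta^2\sigma^2\epsilon)$ samples, and their running time is also polynomial in $1/\beta$. This leaves open whether a fast private learner can be sample-optimal at every confidence level, and whether it can have a factor below $3$.

**Informal Problem Setting.** The learner knows distributions $q_1,\dots,q_n$ and receives $N$ independent samples from an unknown distribution $p$. Its output must be $\epsilon$-differentially private with respect to these samples.

**Objective.** Let $\mathrm{OPT}=\min_j\mathrm{TV}(p,q_j)$. We want $\mathrm{TV}(\hat q,p)\le C\cdot\mathrm{OPT}+\sigma$ with probability $1-\beta$, for $C$ as small as possible. We want this with $O(N^\star)$ samples and $\tilde O(nN^\star)$ time, where
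$$N^\star:=\log(n/\beta)\Big(\frac1{\sigma^2}+\frac1{\sigma\epsilon}\Big).$$

### 1.1 Our Contributions

- In Section 3 we treat candidates that all lie within a known distance of $p$. Multiplicative weights with ordinary step sizes takes order $\log n$ rounds. Paying for a private selection in each round then costs order $\log^2 n$ samples. We instead let weights change by a power of $n$ per round. In each round we publish a small committee, drawn with a penalty on the growth of the total weight. The number of rounds does not grow with $n$, and a committee is drawn with $\tilde O(\sqrt n)$ payoff evaluations. This already gives the exact factors $2$ (improper) and $3$ (proper) with $\sigma^{-O(1)}\log(n/\beta)/\epsilon$ samples.

- In Section 4 we show that factor $2+\gamma$ requires $\Omega(\log n/(\gamma\sigma\epsilon))$ samples when $\gamma\ge\sqrt\sigma$. In particular, $O(N^\star)$ samples do not suffice for factor $2$.

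- In Section 5 we prove the main result. For every $\gamma\in(0,1]$, an $\epsilon$-DP algorithm attains factor $2+\gamma$ improperly and $3+\gamma$ properly, with $\gamma^{-O(1)}N^\star$ samples and worst-case time $\gamma^{-O(1)}\tilde O(nN^\star)$. So the factors privately attainable with $O(N^\star)$ samples are exactly those above $2$, and each of them is attainable in nearly linear time.

### 1.2 Problem Setting and Notation

**Notations.** Let $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. We write $\Delta_E$ for the probability simplex on a finite set $E$, and $\mathrm{clip}$ for the projection onto $[-1,1]$. Distributions are identified with their densities with respect to a common measure. For an integrable $h$, define the norm
$$\|h\|:=\sup_{0\le f\le1}\Big|\int fh\Big|=\max\Big\{\int h_+,\int(-h)_+\Big\}.$$
For densities, $\|p-q\|=\mathrm{TV}(p,q)$. Let $q^\star=q_{j^\star}$ attain $\mathrm{OPT}$. Throughout, $n\ge2$, $\beta\le1/3$ and $\sigma,\epsilon\in(0,1]$.

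**Problem Setting.** In unit time, an algorithm may evaluate $q_j(x)$, draw a sample from $q_j$, perform an operation on real numbers, or toss a coin of a given bias. We use density values, whereas some earlier work uses only density comparisons and masses of Scheffé sets. An improper output is represented by a short list of candidates, from which its density can be evaluated up to normalization.

**Definition 1 ($\epsilon$-DP [12]).** An algorithm $\mathcal A$ is $\epsilon$-DP if $\mathbf P(\mathcal A(X)\in O)\le e^\epsilon\,\mathbf P(\mathcal A(X')\in O)$ for all events $O$ and all datasets $X,X'$ that differ in one entry.

**Performance Measure.** Accuracy is required when the dataset is i.i.d. from $p$. Our privacy and time bounds hold for every dataset, and the time bounds hold for every outcome of the coins.

## 2 Preliminaries: Some Standard Tools

**The DKW Inequality [13].** Let $\hat F$ be the empirical distribution function of $k$ i.i.d. real variables with distribution function $F$. Then $\mathbf P(\sup_t|\hat F(t)-F(t)|>s)\le2e^{-2ks^2}$. Integrating over $s$ gives $\mathbf E\sup_t|\hat F(t)-F(t)|\le1.26/\sqrt k$.

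**Definition 2 (Center).** A *$\xi$-center* is a function $g$ with $0\le g\le\nu/\xi$ for a known mixture $\nu$ of the candidates. It need not integrate to one.

**Estimating Distances.** Let $g,g'$ be $\xi$-centers with mixtures $\nu,\nu'$, and let $\bar\nu=(\nu+\nu')/2$. Then $\int(g-g')_+$ is the mean under $\bar\nu$ of a function with values in $[0,2/\xi]$. By Hoeffding's inequality, $O(\log(1/\beta)/(\xi\tau)^2)$ draws from $\bar\nu$ estimate $\|g-g'\|$ to within $\tau$, with probability $1-\beta$. This uses no private data.

**Lemma 1 (Rounding).** Let $g\ge0$ satisfy $\|g-q^\star\|\le r$. Let $\hat q=g/\int g$, or $\hat q=q_1$ if $\int g=0$. Let $\hat\jmath$ minimize estimates of $\|g-q_j\|$ that are accurate to within $\sigma/4$. Then
$$\|\hat q-p\|\le\mathrm{OPT}+r,\qquad\|q_{\hat\jmath}-p\|\le\mathrm{OPT}+2r+\sigma/2.$$

*Proof.* If $0<\int g\le1$, then $\hat q\ge g$, so $\|\hat q-q^\star\|=\int(q^\star-\hat q)_+\le r$. If $\int g>1$, then $\hat q\le g$, so $\|\hat q-q^\star\|=\int(\hat q-q^\star)_+\le r$. If $\int g=0$, then $r\ge1$. Also, $\|g-q_{\hat\jmath}\|\le r+\sigma/2$. Both claims now follow from the triangle inequality. ∎

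## 3 Warm Up: Candidates at a Known Scale

Fix a nonempty set $J\subseteq[n]$, an accuracy $\xi\in(0,1/4]$ and a radius $\rho\in(0,1/\xi]$. The accuracy guarantee of this section assumes that
$$\|p-q_j\|\le\rho\quad\text{for all }j\in J.\tag{1}$$
Privacy and running time do not depend on this assumption. We use the parameters
$$k=\lceil48^2\xi^{-6}\rceil,\quad m=2n,\quad\eta=\frac{\ln m}{4k},\quad R=\Big\lceil\frac{k}{2\xi^2}\Big\rceil,\quad B=\Big\lceil\frac{\ln(4/\beta)}{\ln m}\Big\rceil,\quad T=BR,\quad\delta=\frac{\epsilon\beta}{32\,m^{kT}}.$$

### 3.1 Algorithm: DP-Committee

**Algorithm Idea.** We seek a center $g$ that nearly satisfies $\|g-q_j\|\le\|p-q_j\|$ for all $j\in J$. These constraints go back to [4, 5], and [8] runs multiplicative weights over them. Publishing draws from hidden weights is a known way to solve games privately [14, 15]. Reweighting by a power of $n$ appears in few-round versions of Clarkson's algorithm [16, 17]. The new ingredient is the sampling rule (4) below, which makes such large steps both private and fast.

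**(1) Constraints as Experts.** The experts are $E=J\times\{0,1\}$. Expert $(j,0)$ stands for the constraint on $\int(q_j-g)_+$, and expert $(j,1)$ for the constraint on $\int(g-q_j)_+$.

**(2) Quantile Centers.** Given $w\in\Delta_E$, draw $(j,z)\sim w$ and set
$$\bar z_w=\mathbf Ez,\qquad F_w(x,t)=\mathbf P(q_j(x)>t),\qquad F^-_w(x,t)=\mathbf P(q_j(x)\ge t).$$
Define a random level $\theta=(1-3\xi)\bar z_w+3\xi V$, where $V$ is uniform on $[1/3,2/3]$. Thus $\theta$ is uniform on an interval of length $\xi$ inside $[\xi,1-\xi]$. With $U$ uniform on $[0,1]$, let
$$Q_{w,\theta}(x)=\min\{t:F_w(x,t)\le\theta\},\qquad f_{w,\theta}(x,t)=\mathbf P_U\big((1-U)F_w(x,t)+UF_w^-(x,t)\le\theta\big).$$
The test $f_{w,\theta}$ indicates whether $t$ exceeds the quantile $Q_{w,\theta}(x)$, and it splits ties. The center of $w$ and the payoff of an expert are
$$c_w=\mathbf E_\theta Q_{w,\theta},\qquad u_w(j,z)=\mathbf E_\theta\int\big(f_{w,\theta}(x,q_j(x))-z\big)\big(p(x)-Q_{w,\theta}(x)\big).\tag{2}$$
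A *committee* is a tuple $S\in E^k$. We define $c_S$ and $u_S$ by identifying $S$ with its empirical distribution.

**(3) Estimating the Payoffs.** Let $X_1,\dots,X_N$ be the private data. For each $j\in J$ we draw public samples $Y_{j,1},\dots,Y_{j,N}$ from $q_j$, all independently. For a committee $S$ with candidate indices $j_1,\dots,j_k$ and an expert $e=(j,z)$, put
$$\nu_S=\frac1k\sum_{i=1}^kq_{j_i},\qquad a(x)=\mathbf E_\theta\big[f_{S,\theta}(x,q_j(x))-z\big],\qquad b(x)=\mathbf E_\theta\big[(f_{S,\theta}(x,q_j(x))-z)\,Q_{S,\theta}(x)\big].$$
Then $u_S(e)=\int ap-\int b$. We use
$$\hat u_S(e)=\frac1N\sum_{s=1}^N\Big(a(X_s)-\frac1k\sum_{i=1}^k\frac{b}{\nu_S}(Y_{j_i,s})\Big),\qquad v(S,e)=\mathrm{clip}\Big(\frac\xi\rho\,\hat u_S(e)\Big).\tag{3}$$
As functions of $\theta$, the quantities averaged in $a$, $b$ and $c_S$ are piecewise linear, with breakpoints at multiples of $1/k$. So one value $v(S,e)$ can be computed in time $k^{O(1)}N$.

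**(4) Ensuring Privacy.** The weights $w$ are never published. In each round we publish only a committee, drawn from
$$\pi_w(S)\ \propto\ w^{\otimes k}(S)\,Z_w(S)^{-k},\qquad\text{where }Z_w(S)=\sum_{e\in E}w(e)\exp(\eta\,v(S,e)).\tag{4}$$
Here $Z_w(S)$ is the factor by which $S$ would increase the total weight.

**(5) Sampling without Enumeration.** Let $M=\exp(2\eta)$. A *check* of $S$ repeats the following step until it stops:

- With probability $1/M$, stop and pass.
- Otherwise draw $e\sim w$. Then stop and fail with probability $(\exp(\eta(1+v(S,e)))-1)/(M-1)$.

This is a logistic Bernoulli factory [18]. To sample from $\pi_w$, we propose $S\sim w^{\otimes k}$ and accept it once $k$ independent checks have passed. After any failed check we start over with a new proposal.

> **Algorithm 1: DP-Committee$(J,\rho,\xi,\beta,\epsilon)$**
>
> 1. With probability $\beta/4$, choose $(S_1,\dots,S_T)$ uniformly from $(E^k)^T$ and go to line 4.
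> 2. Draw the public samples $Y_{j,s}$.
> 3. For $t=1,\dots,T$:
>    - If $t\equiv1\pmod R$, reset $w_t$ to the uniform distribution on $E$.
>    - Draw $S_t\sim\pi_{w_t}$ with the sampler above. If it needs more than $k\lceil\sqrt m\ln(T/\delta)\rceil$ steps, *abort*: set $(S_1,\dots,S_T)$ to a fixed sequence and go to line 4.
>    - Set $w_{t+1}(e)=w_t(e)\exp(\eta\,v(S_t,e))/Z_{w_t}(S_t)$ for all $e\in E$.
> 4. Return $g=\frac1T\sum_tc_{S_t}$.

Mixing in a uniform output, as line 1 does, is a standard way to keep pure privacy when a sampler is truncated [19]. By the *ideal process* we mean lines 2 and 3 without the limit on the number of steps.

### 3.2 Privacy and Accuracy Analysis: DP-Committee

**Theorem 1 (Guarantees of DP-Committee).** Let
$$N=\Big\lceil\frac{8\ln(8m^{k+1}/\beta)}{\xi^4\rho^2}+\frac{4\xi TR\ln m}{\rho\epsilon}\Big\rceil=O\Big(\log(n/\beta)\Big(\frac{\xi^{-10}}{\rho^2}+\frac{\xi^{-15}}{\rho\epsilon}\Big)\Big).$$
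Algorithm 1 is $\epsilon$-DP, returns a $\xi$-center $g$, and runs in time $\xi^{-O(1)}nN\log^2(1/(\beta\epsilon))$. If (1) holds, then with probability at least $1-\beta$,
$$\|g-q_j\|\le\|p-q_j\|+25\xi\rho\qquad\text{for all }j\in J.$$

*Proof.* The argument consists of five lemmas. We begin with the sampler and privacy. Lemmas 2, 4 and 5 are proved in Appendix A.

**Lemma 2.** In the ideal process, $S_t$ has conditional law $\pi_{w_t}$. For every dataset and every choice of the public samples, Algorithm 1 aborts with probability at most $\delta$. Its running time is as stated in Theorem 1.

**Lemma 3.** Algorithm 1 is $\epsilon$-DP.

*Proof.* Fix the public samples, a sequence of committees and two neighboring datasets. The function $a$ takes values in an interval of length one. So each $v(S,e)$ differs between the datasets by at most $\kappa=\xi/(\rho N)$.

At most $R-1$ updates have occurred since the last reset. Hence $\ln w_t(e)$ differs by at most $2\eta(R-1)\kappa$, and $\ln Z_{w_t}(S)$ by at most $2\eta R\kappa$. The logarithm of the unnormalized weight in (4) therefore differs by at most $4k\eta R\kappa=R\kappa\ln m$. Normalizing doubles this bound. Over all $T$ rounds, the ideal process has privacy loss at most $2TR\kappa\ln m\le\epsilon/2$.

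Let $P$ be the law of $(S_1,\dots,S_T)$ in Algorithm 1, and let $P^\circ$ be its law when the step limit is removed. Then $P^\circ$ is $\epsilon/2$-DP. By line 1, it gives every sequence $\omega$ probability at least $\beta m^{-kT}/4$. Thus
$$|P(\omega)-P^\circ(\omega)|\le\delta\le\tfrac\epsilon8P^\circ(\omega).$$
The likelihood ratios of $P$ are at most $e^{\epsilon/2}\frac{1+\epsilon/8}{1-\epsilon/8}\le e^\epsilon$. Finally, $g$ is a function of $\omega$. ∎

We turn to accuracy. The next lemma shows that payoffs bound the violations of the constraints, and that $w$ earns little against its own center.

**Lemma 4.** Every $c_w$ is a $\xi$-center, and $|b|\le\nu_S/\xi$ in (3). For all $w\in\Delta_E$ and $j\in J$,
$$\int(q_j-c_w)_+\le\|p-q_j\|+u_w(j,0),\qquad\int(c_w-q_j)_+\le\|p-q_j\|+u_w(j,1).$$
If (1) holds, then also $\|u_w\|_\infty\le\rho/\xi$ and $\langle w,u_w\rangle\le6\xi\rho$.

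A committee whose size is independent of $n$ reproduces all the payoffs at once. The proof applies the DKW inequality separately at each point of the domain, as Charikar, Ramakrishnan and Wang [20] do for each voter in an election.

**Lemma 5.** If (1) holds, the map $w\mapsto u_w$ is continuous, and $\mathbf E_{S\sim w^{\otimes k}}\|u_S-u_w\|_\infty\le\xi\rho$ for all $w\in\Delta_E$.

By Lemma 4, the $N$ summands in (3) lie in $[-2/\xi,2/\xi]$. They are independent and have mean $u_S(e)$. Apply Hoeffding's inequality with a union bound over at most $m^{k+1}$ pairs $(S,e)$. With probability at least $1-\beta/4$, we get $|\hat u_S(e)-u_S(e)|\le\xi\rho$ for all of them. Since $|\xi u_S(e)/\rho|\le1$, clipping does not increase the error. So on this event,
$$\Big|v(S,e)-\frac\xi\rho u_S(e)\Big|\le\xi^2\qquad\text{for all }S\in E^k,\ e\in E.\tag{5}$$

The following lemma is the central step. It holds however large $\eta$ is.

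**Lemma 6.** If (1) and (5) hold, then every $w\in\Delta_E$ with full support satisfies
$$\mathbf E_{S\sim\pi_w}\,Z_w(S)^k\le\exp(8k\eta\xi^2).$$

*Proof.* By (4), the left side equals $1/\Gamma$, where $\Gamma=\mathbf E_{S\sim w^{\otimes k}}Z_w(S)^{-k}$. By Lemma 5 and Brouwer's fixed point theorem, there is $w^*\in\Delta_E$ with
$$w^*(e)=\frac{w(e)\exp(\eta\,\bar v(e))}{Z^*},\qquad\text{where }\bar v=\frac\xi\rho u_{w^*}\ \text{ and }\ Z^*=\sum_ew(e)\exp(\eta\,\bar v(e)).$$
Let $D(S)=\max_e(v(S,e)-\bar v(e))$. Then
$$\ln Z_w(S)\le\ln Z^*+\eta D(S),\qquad\mathrm{KL}(w^*\|w)=\eta\langle w^*,\bar v\rangle-\ln Z^*.$$
Change the measure to $S\sim(w^*)^{\otimes k}$ and apply Jensen's inequality:
$$\ln\Gamma\ \ge\ -k\,\mathbf E\ln Z_w(S)-k\,\mathrm{KL}(w^*\|w)\ \ge\ -k\eta\big(\mathbf ED(S)+\langle w^*,\bar v\rangle\big).$$
The terms in $\ln Z^*$ cancel because the exponent in (4) equals the committee size. Lemma 5 and (5) give $\mathbf ED(S)\le2\xi^2$. Lemma 4 gives $\langle w^*,\bar v\rangle\le6\xi^2$. ∎

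We can now finish the proof of Theorem 1. Fix private and public samples that satisfy (5). Consider the ideal process, and write $Z_t=Z_{w_t}(S_t)$. Applying Lemma 6 round by round gives $\mathbf E\prod_tZ_t^k\le\exp(8k\eta\xi^2T)$. By Markov's inequality, with probability at least $1-\beta/4$,
$$\sum_{t=1}^T\ln Z_t\le8\eta\xi^2T+\frac{\ln(4/\beta)}k.$$
In each block of $R$ rounds, the weight of an expert $e$ starts at $1/m$ or more and ends at $1$ or less. So $\eta\sum_tv(S_t,e)\le\ln m+\sum_t\ln Z_t$, with both sums taken over the block. Adding the $B$ blocks gives
$$\frac1T\sum_{t=1}^Tv(S_t,e)\le8\xi^2+\frac{\ln m}{\eta R}+\frac{\ln(4/\beta)}{k\eta T}\le8\xi^2+\frac{4k}R+\frac4R\le24\xi^2.$$
By (5), $\frac1T\sum_tu_{S_t}(e)\le25\xi\rho$ for every $e$. Lemma 4 and the convexity of $(\cdot)_+$ now bound both $\int(q_j-g)_+$ and $\int(g-q_j)_+$ by $\|p-q_j\|+25\xi\rho$.

There are four failure events: the uniform output of line 1, an abort, the failure of (5), and the failure of the Markov bound. Each has probability at most $\beta/4$. In all cases $g$ is an average of $\xi$-centers, and hence a $\xi$-center. ∎

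**Corollary 1 (Exact factors).** There is an $\epsilon$-DP algorithm that uses $O(\sigma^{-15}\log(n/\beta)/\epsilon)$ samples and time $\sigma^{-O(1)}\tilde O(n/\epsilon)$. With probability at least $1-\beta$, its outputs satisfy
$$\mathrm{TV}(\hat q,p)\le2\,\mathrm{OPT}+\sigma,\qquad\mathrm{TV}(q_{\hat\jmath},p)\le3\,\mathrm{OPT}+\sigma.$$

*Proof.* Apply Theorem 1 with $J=[n]$, $\rho=1$ and $\xi=\sigma/100$, and then Lemma 1. Allow failure probability $\beta/2$ for each step. ∎

## 4 Lower Bound

It is known that $\Omega(N^\star)$ samples are needed even when $\mathrm{OPT}=0$. This follows from the Fano and Le Cam inequalities and their private versions [21], applied to the densities $1+5\sigma x_j$ on $\{\pm1\}^n$. We show that the sample size must also grow as the factor approaches $2$.

**Theorem 2 (Lower Bound).** There is a constant $c>0$ such that the following holds for all $0<\gamma\le c$, $\sigma\le\gamma^2$ and $n\ge\gamma^{-4}$. Suppose that every list of $n$ candidates on a finite domain has an $\epsilon$-DP learner that uses $N$ samples and, for every $p$, achieves $\mathrm{TV}(\hat q,p)\le(2+\gamma)\mathrm{OPT}+\sigma$ with probability at least $2/3$. Then
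$$N\ge\frac{c\log n}{\gamma\sigma\epsilon}.$$

Taking $\gamma=\sqrt\sigma$ shows that factor $2$ requires $\Omega(\log n/(\sigma^{3/2}\epsilon))$ samples for $n\ge\sigma^{-2}$. When $\epsilon\le\sigma$, this exceeds $N^\star$ by a factor of order $\sigma^{-1/2}$. The proof is in Appendix B.

## 5 General Candidate Lists

The cost of Theorem 1 is large in the relative accuracy $\xi$, but optimal in the radius $\rho$. We therefore keep $\xi$ fixed and shrink $\rho$ in phases. The difficulty is that $\mathrm{OPT}$ is unknown, and assumption (1) fails once $\rho$ falls below it.

### 5.1 Algorithm: DP-Select

**(1) Localizing with the Previous Center.** Each phase keeps only the candidates near the previous center. That center has already been published, so this step costs no privacy.

**(2) Stopping without Knowing OPT.** We stop as soon as two consecutive centers are far apart, in the manner of Lepski's method [22]. While (1) holds, a large move shows that the current error is already small relative to $\mathrm{OPT}$. Once (1) may fail, the same rule keeps the center from drifting far.

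**(3) Ensuring Privacy.** Each phase reads its own batch of the data. The batches are fixed in advance, and their sizes grow geometrically.

> **Algorithm 2: DP-Select$(\gamma,\sigma,\beta,\epsilon)$**
>
> 1. Set $A=\lceil12/\gamma\rceil$, $\xi=1/(100A^2)$, $L=\lceil\log_2(4/\sigma)\rceil$, $\tau_\ell=2^{-\ell}$, $\beta_\ell=\beta\,2^{\ell-L}/8$ and $g_0=q_1$.
> 2. For $\ell=1,\dots,L$, let $\hat d$ denote estimates of $\|\cdot\|$-distances with accuracy $\tau_\ell$ and total failure probability $\beta_\ell$, and do the following:
>    - Set $J_\ell=\{j\in[n]:\hat d(g_{\ell-1},q_j)\le(A^2+3)\tau_\ell\}$. If $J_\ell$ is empty, set $g=g_{\ell-1}$ and go to line 4.
>    - On the $\ell$-th batch, compute $g_\ell=\text{DP-Committee}(J_\ell,\,4A^2\tau_\ell,\,\xi,\,\beta_\ell,\,\epsilon)$.
>    - If $\hat d(g_\ell,g_{\ell-1})>A\tau_\ell$, set $g=g_{\ell-1}$ and go to line 4.
> 3. Set $g=g_L$.
> 4. Return $\hat q$ and $\hat\jmath$ from Lemma 1, using estimates with total failure probability $\beta/2$.

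### 5.2 Privacy and Accuracy Analysis: DP-Select

**Theorem 3 (Guarantees of DP-Select).** For every $\gamma\in(0,1]$, Algorithm 2 is $\epsilon$-DP, uses $\gamma^{-O(1)}\cdot O(N^\star)$ samples, and runs in worst-case time $\gamma^{-O(1)}\cdot O\big(nN^\star\log^2(1/(\beta\epsilon))\big)$. For every $p$, with probability at least $1-\beta$,
$$\mathrm{TV}(\hat q,p)\le(2+\gamma)\,\mathrm{OPT}+\sigma,\qquad\mathrm{TV}(q_{\hat\jmath},p)\le(3+\gamma)\,\mathrm{OPT}+\sigma.$$

*Proof.* **Privacy.** Each data point is read by at most one call to Algorithm 1. That call is $\epsilon$-DP for every value of the earlier outputs. Everything later depends on the point only through the output of that call.

**Resources.** The radius in phase $\ell$ is $\rho_\ell=4A^2\tau_\ell$, so $25\xi\rho_\ell=\tau_\ell$. By Theorem 1, the batch size is
$$N_\ell=O\Big(\xi^{-14}\big(\log(n/\beta)+L-\ell\big)\big(4^\ell+2^\ell/\epsilon\big)\Big).$$
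These sizes sum to $O(\gamma^{-28}N^\star)$.

A center from phase $\ell$ can be evaluated at a point in time $\xi^{-O(1)}\log(1/\beta_\ell)$. Phase $\ell$ makes at most $n+1$ distance estimates, and each uses $O(N_\ell)$ points. So the phase takes time $\xi^{-O(1)}nN_\ell\log^2(1/(\beta_\ell\epsilon))$. The sum of these bounds is within a constant factor of the last one, and line 4 obeys the same bound.

**Accuracy.** Call $g_\ell$ *good* if $\|g_\ell-q^\star\|\le\mathrm{OPT}+\tau_\ell$. The initial center is good because $\tau_0=1$. Call phase $\ell$ *coarse* if $\mathrm{OPT}\le A^2\tau_\ell$. The coarse phases form an initial segment, which may be empty.

Suppose that phase $\ell$ is coarse, $g_{\ell-1}$ is good, and the distance estimates are accurate. Then $\|g_{\ell-1}-q^\star\|\le(A^2+2)\tau_\ell$, so $j^\star\in J_\ell$. Moreover, every $j\in J_\ell$ satisfies
$$\|q_j-p\|\le\|q_j-g_{\ell-1}\|+\|g_{\ell-1}-q^\star\|+\mathrm{OPT}\le(3A^2+6)\tau_\ell\le\rho_\ell.$$
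Thus (1) holds. The $\ell$-th batch is independent of $J_\ell$, so by Theorem 1, $g_\ell$ is good with probability at least $1-\beta_\ell$.

By induction and a union bound, with probability at least $1-2\sum_\ell\beta_\ell-\beta/2\ge1-\beta$, all distance estimates are accurate and every center computed in a coarse phase is good. On this event there are three cases.

*Case 1: the loop is left early in a coarse phase $\ell$.* Since $J_\ell$ is nonempty, the move must have been large:
$$(A-1)\tau_\ell<\|g_\ell-g_{\ell-1}\|\le2\,\mathrm{OPT}+3\tau_\ell.$$
Hence $\tau_{\ell-1}\le4\,\mathrm{OPT}/(A-4)\le\gamma\,\mathrm{OPT}/2$. The output $g=g_{\ell-1}$ is good.

*Case 2: the loop reaches a phase that is not coarse.* Let $\ell$ be the first such phase. Then $g_{\ell-1}$ is good and $\tau_\ell<\mathrm{OPT}/A^2$. The moves accepted from this phase on have total length at most $\sum_{i\ge\ell}(A+1)\tau_i\le2(A+1)\tau_\ell$. Therefore
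$$\|g-q^\star\|\le\mathrm{OPT}+(2A+4)\tau_\ell\le(1+\gamma/2)\,\mathrm{OPT}.$$

*Case 3: all phases are coarse and all moves are accepted.* Then $g=g_L$ is good, and $\tau_L\le\sigma/4$.

In every case $\|g-q^\star\|\le(1+\gamma/2)\mathrm{OPT}+\sigma/4$. Lemma 1 gives both claims. ∎

**Remark 1 (On the optimality of Theorem 3).** For fixed $\gamma$, the sample size is optimal up to a constant in $n$, $\sigma$, $\epsilon$ and $\beta$ simultaneously. No sample size independent of the domain gives a factor below $2$, or below $3$ for a proper learner [3, 4]. Theorem 2 shows that a polynomial dependence on $1/\gamma$ is necessary for the improper guarantee. We have not determined its degree, and the exponent $28$ in our proof is not optimized.

## 6 Conclusion

Under pure differential privacy, every approximation factor attainable with $O(N^\star)$ samples is attainable in worst-case nearly linear time, at every confidence level. These factors are exactly the constants above $2$. The algorithm rests on drawing committees with probability inversely proportional to a power of the weight growth they cause. This keeps the number of private selections from growing with the number of candidates.

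**Future Directions.** For proper learners with factor exactly $3$, Corollary 1 has the optimal dependence on $n$, $\beta$ and $\epsilon$. Its dependence on $\sigma$ is worse than in [9, 10, 11]. We do not know whether $O(N^\star)$ samples and nearly linear time suffice at that endpoint for all $\beta$. It would also be useful to find the best dependence on $\gamma$ that is compatible with nearly linear time.

## References

[1] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

[2] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[3] S.-O. Chan, I. Diakonikolas, R. Servedio and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. NeurIPS, 2014.

[4] O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

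[5] O. Bousquet, M. Braverman, G. Kol, K. Efremenko and S. Moran. Statistically near-optimal hypothesis selection. FOCS, 2021.

[6] M. Aliakbarpour, M. Bun and A. Smith. Optimal hypothesis selection in (almost) linear time. NeurIPS, 2024.

[7] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

[8] S. Kale, A. Shaeiri and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

[9] M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.

[10] I. Aden-Ali, H. Ashtiani and G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. ALT, 2021.

[11] M. Aliakbarpour, Z. Shi, R. Stevens and V. X. Wang. Nearly-linear time private hypothesis selection with the optimal approximation factor. 2025.

[12] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

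[13] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

[14] J. Hsu, A. Roth and J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC, 2013.

[15] M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth and Z. S. Wu. Dual query: practical private query release for high dimensional data. ICML, 2014.

[16] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[17] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.

[18] M. Huber. Optimal linear Bernoulli factories for small mean problems. *Methodology and Computing in Applied Probability*, 2017.

[19] V. Balcer and S. Vadhan. Differential privacy on finite computers. ITCS, 2018.

[20] M. Charikar, P. Ramakrishnan and K. Wang. Approximately dominating sets in elections. 2025.

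[21] J. Acharya, Z. Sun and H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.

[22] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1991.

[23] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.

# Supplementary Material

## A Appendix for Section 3

### A.1 Proof of Lemma 2

One step of a check passes with probability $1/M$. It fails with probability
$$\Big(1-\frac1M\Big)\frac{e^\eta Z_w(S)-1}{M-1}=\frac{e^\eta Z_w(S)-1}M.$$
So a check passes with probability $1/(e^\eta Z_w(S))$, and $S$ is accepted with probability $(e^\eta Z_w(S))^{-k}$. The accepted proposal therefore has law $\pi_w$.

From any state of the sampler, $k$ consecutive passing steps are enough to end the round. So the round ends within the next $k$ steps with probability at least $M^{-k}=m^{-1/2}$. A round therefore exceeds the step limit with probability at most
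$$(1-m^{-1/2})^{\sqrt m\ln(T/\delta)}\le\delta/T.$$
A union bound over the rounds bounds the probability of an abort by $\delta$.

Each round evaluates at most $m$ payoffs to update the weights. Each step of the sampler evaluates at most one payoff and makes at most $k+1$ draws from $w_t$. Using prefix sums, a draw takes time $O(\log m)$. Finally,
$$T\le\xi^{-O(1)}\log(1/\beta),\qquad\ln(T/\delta)\le\xi^{-O(1)}\log(m/(\beta\epsilon)),\qquad\sqrt m\log^2m=O(m).$$
Since a payoff costs $\xi^{-O(1)}N$, the total time is $\xi^{-O(1)}nN\log^2(1/(\beta\epsilon))$. ∎

### A.2 Proof of Lemma 4

Fix $w$, $\theta$ and $x$. Write $Q=Q_{w,\theta}(x)$ and $f(t)=f_{w,\theta}(x,t)$, and drop the argument $x$ from all densities. By the definition of $Q$,
$$F_w(x,Q)\le\theta<F_w^-(x,Q).$$
Hence $f(t)=1$ for $t>Q$ and $f(t)=0$ for $t<Q$.

Under $(j,z)\sim w$, we have $\mathbf P(q_j\ge Q)\ge\theta$ and $\mathbf P(q_j\le Q)\ge1-\theta$. Markov's inequality gives
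$$0\le Q\le\frac{\mathbf E_wq_j}\theta,\qquad(Q-p)_+\le\frac{\mathbf E_w(q_j-p)_+}\theta,\qquad(p-Q)_+\le\frac{\mathbf E_w(p-q_j)_+}{1-\theta}.\tag{6}$$
Since $\theta\ge\xi$, the first bound shows that $c_w$ is a $\xi$-center and that $|b|\le\nu_S/\xi$.

Next, we have the pointwise identities
$$(q_j-Q)_+=f(q_j)(q_j-p)+f(q_j)(p-Q),$$
$$(Q-q_j)_+=(1-f(q_j))(p-q_j)+(f(q_j)-1)(p-Q).$$
In each, the first term on the right integrates to at most $\|p-q_j\|$. Averaging over $\theta$ and using the convexity of $(\cdot)_+$ gives the two displayed inequalities of the lemma.

Now assume (1). By (6), both $\int(Q-p)_+$ and $\int(p-Q)_+$ are at most $\rho/\xi$. The function $f(q_j)-z$ takes values in $[0,1]$ if $z=0$, and in $[-1,0]$ if $z=1$. So $|u_w(j,z)|\le\rho/\xi$.

For the last claim, note that $(1-U)F_w(x,q_j)+UF_w^-(x,q_j)$ is uniform on $[0,1]$ when $(j,z)\sim w$. Hence $\mathbf E_wf(q_j)=\theta$ at every $x$, and
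$$\langle w,u_w\rangle=\mathbf E_\theta\Big[(\theta-\bar z_w)\int(p-Q_{w,\theta})\Big].$$
The level $\theta$ lies between $\bar z_w$ and $V$, and $|\theta-\bar z_w|\le2\xi$.

- If $\theta>\bar z_w$, then $\theta\le2/3$, and (6) gives $\int(p-Q_{w,\theta})\le3\rho$.
- If $\theta<\bar z_w$, then $\theta\ge1/3$, and (6) gives $\int(Q_{w,\theta}-p)\le3\rho$.

In both cases the product is at most $6\xi\rho$. ∎

### A.3 Proof of Lemma 5

**A deterministic bound.** For $w,w'\in\Delta_E$, define
$$G_w(x)=\mathbf E_w|q_j(x)-p(x)|,\qquad K(x)=\sup_t|F_w(x,t)-F_{w'}(x,t)|+|\bar z_w-\bar z_{w'}|.$$
We claim that
$$\|u_w-u_{w'}\|_\infty\le\frac6{\xi^2}\int K\,(G_w+G_{w'}).\tag{7}$$

Fix $x$ and drop it from the notation. Let $f_w(t)=\mathbf E_\theta f_{w,\theta}(t)$ and $H_w(y)=\mathbf E_\theta[f_{w,\theta}(y)(p-Q_{w,\theta})]$. We have
$$f_{w,\theta}(y)(y-Q_{w,\theta})=(y-Q_{w,\theta})_+=\int_{-\infty}^yf_{w,\theta}(t)\,dt.$$
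Therefore
$$H_w(y)=\int_{-\infty}^yf_w(t)\,dt-f_w(y)(y-p).\tag{8}$$

The quantity $\mathbf P(\theta\ge s)$ is $1/\xi$-Lipschitz both in $s$ and in $\bar z_w$. Taking left limits shows that $\sup_t|F^-_w-F^-_{w'}|\le\sup_t|F_w-F_{w'}|$. Since
$$f_w(t)=\mathbf E_U\,\mathbf P\big(\theta\ge(1-U)F_w(t)+UF_w^-(t)\big),$$
it follows that $|f_w(t)-f_{w'}(t)|\le K/\xi$ for all $t$.

By (6), all the quantiles used by $w$ and $w'$ lie within $\Lambda=(G_w+G_{w'})/\xi$ of $p$. Thus $f_w(t)=f_{w'}(t)$ whenever $|t-p|>\Lambda$. Substituting these two facts into (8) gives
$$|H_w(y)-H_{w'}(y)|\le3\Lambda K/\xi\qquad\text{for every }y.$$
The integrand of $u_w(j,z)$ equals $H_w(q_j)-zH_w(y_0)$ for any $y_0>\max_iq_i(x)$. This proves (7). Since $K\le\|w-w'\|_1$ and $\int G_w\le2\rho$, continuity follows.

**Taking expectations.** Let $w'$ be the empirical distribution of $S=(e_1,\dots,e_k)\sim w^{\otimes k}$. At each $x$, the DKW inequality and the bound $\mathrm{Var}(z)\le1/4$ give $\mathbf EK\le1.76/\sqrt k$.

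Replacing one member of $S$ changes $K$ by at most $2/k$. So $\mathbf E[K\mid e_i]\le\mathbf EK+2/k$. Since $G_S=\frac1k\sum_i|q_{j_i}-p|$, conditioning the $i$-th term on $e_i$ gives $\mathbf E[KG_S]\le(\mathbf EK+2/k)\,G_w$. Hence
$$\mathbf E[K(G_w+G_S)]\le\Big(\frac{3.52}{\sqrt k}+\frac2k\Big)G_w\le\frac{4G_w}{\sqrt k}.$$
By (7), $\mathbf E\|u_S-u_w\|_\infty\le48\rho/(\xi^2\sqrt k)\le\xi\rho$. ∎

## B Appendix for Section 4

We prove Theorem 2. Step 1 hides a perturbation in a large domain, as in [3, 4]. It forces the learner to reveal many members of a hidden set of candidates. Step 2 is a packing argument [21, 23].

**The instance.** Choose a rational $\alpha\in[\sigma/(2\gamma),\sigma/\gamma]$. Then $\alpha\le\gamma$ and $\sigma\le2\alpha\gamma$. Let $s$ be the largest odd integer that is at most $(88\gamma)^{-2}$.

The domain is $\{\pm1\}^n\times[W]$ with the uniform probability measure, where $4\alpha W$ is an integer. Below, $o(1)$ refers to $W\to\infty$ with all other parameters fixed, including $N$. For $j\in[n]$ and $I\subseteq[n]$ with $|I|=s$, define
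$$q_j(x,y)=1+\alpha x_j,\qquad p_I(x,y)=1+\alpha\,\mathrm{Maj}_I(x),\qquad\text{where }\mathrm{Maj}_I(x)=\mathrm{sign}\sum_{i\in I}x_i.$$
For $j\in I$, let
$$\mu=\int x_j\,\mathrm{Maj}_I=\binom{s-1}{(s-1)/2}2^{1-s}\ \ge\ \frac1{2\sqrt s}\ \ge\ 44\gamma.$$
Given an output $\hat q$, define
$$\psi=\mathrm{clip}\Big(\frac{\hat q-1}\alpha\Big),\qquad r_j=\int\psi\,x_j,\qquad\mathcal L=\Big\{j:r_j\ge\frac1{4\sqrt s}\Big\}.$$
The functions $x_j$ are orthonormal and $|\psi|\le1$. So Bessel's inequality gives $|\mathcal L|\le16s$.

**Step 1: under $p_I$, each $j\in I$ lies in $\mathcal L$ with probability at least $2/3-o(1)$.** Fix $j\in I$. For each $x$ with $\mathrm{Maj}_I(x)\ne x_j$, independently choose a uniformly random subset of $\{x\}\times[W]$ of size $4\alpha W$. Let $\mathcal T$ be the union of these subsets, and set
$$P=q_j-\tfrac12x_j\mathbf 1_{\mathcal T}.$$
Then $P$ is a density, $\mathbf EP=p_I$ pointwise, and $\int|P-q_j|=\alpha(1-\mu)$. Run the learner on samples from $P$. With probability at least $2/3$,
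$$\int|P-\hat q|\le(2+\gamma)\,\alpha(1-\mu)+4\alpha\gamma.\tag{9}$$

Let $h=\min(|\hat q-q_j|,1)$. We have $|P-\hat q|\ge h$ outside $\mathcal T$, and $|P-\hat q|\ge\frac12-h$ on $\mathcal T$. Therefore
$$\int|P-\hat q|\ge\alpha(1-\mu)+\int h-2\int_{\mathcal T}h.\tag{10}$$

If $\mathcal T$ were independent of $\hat q$, then given $\hat q$, the integral $\int_{\mathcal T}h$ would have mean at most $4\alpha\int h$ and variance $O(1/W)$. The inequality
$$\int_{\mathcal T}h\le4\alpha\int h+\frac{\alpha\gamma}2\tag{11}$$
would then fail with probability $o(1)$. Now $P\le3p_I$. So the true joint law of $\mathcal T$, the sample and $\hat q$ has density at most $3^N$ with respect to the law in which the sample is drawn from $p_I$, independently of $\mathcal T$. Hence (11) fails with probability $o(1)$ under the true law as well.

Pointwise, $h\ge\alpha|\psi-x_j|=\alpha(1-\psi x_j)$, so $\int h\ge\alpha(1-r_j)$. Combining this with (9), (10) and (11) gives
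$$(1-8\alpha)(1-r_j)\le(1+\gamma)(1-\mu)+5\gamma.$$
Since $1-r_j\le2$ and $\alpha\le\gamma$, we obtain $r_j\ge\mu-22\gamma\ge\mu/2$. Thus $j\in\mathcal L$.

It remains to replace $P$ by $p_I$. For $N$ distinct points, their memberships in $\mathcal T$ become independent as $W\to\infty$, uniformly over the choice of points. So on such samples, the marginal likelihood ratio with respect to $p_I^{\otimes N}$ is $1+o(1)$. These samples have probability $1-o(1)$ under $p_I^{\otimes N}$. The two laws of the sample are therefore within $o(1)$ in total variation, which completes Step 1.

**Step 2: packing.** Fix $W$ so large that the probability in Step 1 is at least $5/8$ for all $I$ and all $j\in I$. Let $\mathcal E_I$ be the event $|\mathcal L\cap I|\ge s/4$. Under $p_I$ we have $\mathbf E|\mathcal L\cap I|\ge5s/8$, and so $\mathbf P_{p_I}(\mathcal E_I)\ge1/2$.

Now run the learner on the uniform density $p_0$, and choose $I$ uniformly and independently. A union bound over subsets of $I$ shows that $\mathcal E_I$ has probability at most
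$$2^s(16s/n)^{s/4}=(256s/n)^{s/4}\le n^{-s/8}.$$
The last step uses $256s\le\gamma^{-2}\le\sqrt n$. So we can fix $I$ with $\mathbf P_{p_0}(\mathcal E_I)\le n^{-s/8}$.

Since $\mathrm{TV}(p_I,p_0)=\alpha/2$, the two samples can be coupled to differ in $\alpha N/2$ positions on average. By Markov's inequality, they differ in more than $2\alpha N$ positions with probability at most $1/4$. Applying Definition 1 once for each differing position gives
$$\frac12\le\mathbf P_{p_I}(\mathcal E_I)\le\frac14+e^{2\epsilon\alpha N}n^{-s/8}.$$
Since $s=\Omega(\gamma^{-2})$ and $\alpha\le\sigma/\gamma$, we conclude that
$$N\ge\frac{(s/8)\ln n-\ln4}{2\epsilon\alpha}=\Omega\Big(\frac{\log n}{\gamma\sigma\epsilon}\Big).\qquad∎$$
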